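\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
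\newcommand{\df}{:=}

\begin{document}

\title[Ergodic MFG with private patience]
{Convergence to Ergodic Mean Field Games when Patience is Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete time $N$-person games of mean field type with ergodic cost, understood as a fixed generalized limit of time averages. The players observe the history of all states, but not each other's actions. The running cost is bounded and continuous. The transition kernel may depend on the empirical measure, and satisfies continuity, drift, minorization and non-degeneracy conditions. Equilibria of such games need not converge to the mean field game. We prove that a vanishing amount of private information restores convergence. Suppose that each player, independently and with probability $\eps_N\le 1/2$, discounts the future with horizon $T_N$, where $1\ll T_N\ll\log(N\eps_N)$. Then every limit of exact or approximate Nash equilibria is a stationary weak solution of the ergodic mean field game. No convexity or monotonicity is assumed, and the equilibria need not be symmetric or Markov. When the kernel does not depend on the empirical measure, every weak solution is a limit of approximate equilibria with a public signal, and for separable strictly monotone costs the limit is the usual mean field game solution. Convergence of approximate equilibria can fail if $T_N$ is bounded or if $T_N\gg\log(2+N\eps_N)$.
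\end{abstract}

\maketitle

\section{\bf Introduction}

This article asks when a mean field game (MFG) with ergodic cost describes a large game whose players can watch one another. In a MFG, as introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, an agent optimizes against an environment which she takes as given. Over an infinite horizon this is a doubtful description of $N$ players. However noisy her state may be, her behavior is eventually known to the others, who can then change the environment in response.

We first recall what is known. For ergodic costs, convergence of Nash equilibria was proved for diffusions in \cite{LL,Feleqi,BP,ABC}, and for discrete time Markov processes on Polish spaces by Biswas \cite{Biswas}. In these works each player sees only her own state, and the state processes are independent. Wi\k{e}cek \cite{Wiecek} and Saldi \cite{Saldi} construct MFG solutions for kernels that depend on the population, but their approximation theorems for the average cost $N$-person game exclude this dependence. Tangpi and Zhang \cite{TZ} prove convergence of open-loop ergodic equilibria under displacement monotonicity.

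When the players observe each other, the finite horizon problem is well understood. Convergence was proved under monotonicity in \cite{CDLL}, and Lacker \cite{Lacker} showed that, under non-degenerate noise, all limits of closed-loop equilibria are weak MFG solutions. The ergodic analogue of Lacker's theorem is false: Cardaliaguet and Rainer \cite{CR} found a monotone game with a whole interval of limiting equilibrium costs. See \cite{DGG} for a related discrete example, \cite{CZ} for a discussion of Markov equilibria, and \cite{Redaelli} for a positive result in the linear-quadratic case.

In the example of \cite{CR}, everyone knows that everyone is infinitely patient. We show that, in discrete time, the failure of convergence disappears under a small doubt about this. Let each player be, with probability $\eps_N$, of an \emph{impatient} type, which has the same running cost and dynamics but discounts with factor $1-1/T_N$. Types are independent and private, and both types are rational. Our condition is
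\[
1\ll T_N\ll \log (N\eps_N).
\]
Thus the impatient players also become infinitely patient in the limit, and their expected number may grow as slowly as we wish. Under the assumptions (A1)--(A3) of Section~\ref{S-model}, the contributions are as follows.
\begin{itemize}
\item[--] Every limit of history dependent equilibria is a stationary weak solution of the ergodic MFG (Theorem~\ref{T-main}). The kernel may depend on the empirical measure, and no stability of the resulting nonlinear dynamics is required.
\item[--] If the kernel does not depend on the empirical measure, all weak solutions are limits of approximate equilibria with a public signal (Theorem~\ref{T-converse}). If, in addition, the cost is separable and strictly monotone, all equilibria converge to the MFG solution (Corollary~\ref{C-mono}).
\item[--] For approximate equilibria, convergence can fail on either side of the above range of $T_N$ (Theorem~\ref{T-sharp}). We do not treat the borderline case $T_N\asymp\log(N\eps_N)$.
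\end{itemize}
The ergodic cost is taken to be a fixed generalized limit of the time averages. This covers the usual $\limsup$ cost for equilibria along which these averages converge (Remark~\ref{R-limsup}). The patient players may also discount, with any horizon longer than $T_N$. The results concern the perturbed game, and say nothing about Markov equilibria of the game with $\eps_N=0$.

The proof writes the average cost of any large group of players as a term common to all groups plus a non-negative regret. An impatient player does not look far enough ahead to care about being detected, so her regret is small. A patient player can pretend to be impatient. The others may notice this, but they can affect her only through the empirical measure, which already reflects about $N\eps_N$ such players. So her regret is small too.

Several ideas are borrowed. The imitation argument is due to Sugaya and Wolitzky \cite{SW1,SW2}, whose work is the closest to ours. They prove anti-folk theorems for repeated games in which some players are committed to a fixed action with a dominance property. Here nobody is committed, no action is dominant, and optimal behavior depends on the player's state and on a random environment. That single players have little influence over short horizons goes back to \cite{Green,FLP}; see \cite{SW3} for quantitative results. We use the averaging of likelihood ratios from \cite{Lacker}. The link between the two horizons is the equicontinuity of discounted relative value functions, uniformly in the discount factor. This is the main estimate of \cite{Biswas}, and we extend it to random environments.

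Section~\ref{S-model} gives the model and states this estimate. Section~\ref{S-MFG} defines weak solutions. Section~\ref{S-Nash} introduces the $N$-person game and the decomposition of costs. The convergence theorems are proved in Section~\ref{S-conv} and the counterexamples in Section~\ref{S-sharp}. Section~\ref{S-proof} contains the proof of the estimate.

\subsection{Notation}
For a Polish space $E$, $\calP(E)$ is the set of probability measures on $E$, and $\mathrm d$ is the bounded Lipschitz metric, which induces weak convergence. We write $\mu(f)=\int f\,d\mu$, and $\norm{\cdot}_{TV}$ for the total variation norm. The spaces of continuous and of bounded continuous functions are $\calC(E)$ and $\calC_b(E)$. A function is inf-compact if its sublevel sets are compact. Functions of the state are also viewed as functions of the state and action. The letter $\kappa$ denotes constants that do not depend on $N$, on the date or on the strategies.

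\section{\bf Model and Assumptions}\label{S-model}

The state space $\calX$ is Polish, and the action space $\Act$ is a compact metric space. A player in state $x$ who takes action $u$ in the environment $\mu\in\calP(\calX)$ pays $r(x,u,\mu)$ and moves according to $P(dy|x,u,\mu)$. For $\varphi\colon\calX\to\R$ and $\rho\in\calP(\calX\times\Act)$ we write
\begin{gather*}
r_\mu=r(\cdot,\cdot,\mu),\qquad P_\mu\varphi(x,u)=\int\varphi(y)\,P(dy|x,u,\mu),\\
\rho P_\mu=\int P(\cdot|x,u,\mu)\,\rho(dx,du).
\end{gather*}
We assume the following throughout.
\begin{itemize}
\item[{\bf (A1)}] The cost $r$ is continuous with values in $[0,1]$, and $P$ is continuous in $(x,u,\mu)$ for the total variation norm. For every $x$, the quantity
\[
\omega(x,y)\df\sup_{u,\mu}\Big(\abs{r(x,u,\mu)-r(y,u,\mu)}+\norm{P(\cdot|x,u,\mu)-P(\cdot|y,u,\mu)}_{TV}\Big)
\]
tends to $0$ as $y\to x$.
\item[{\bf (A2)}] There are a continuous inf-compact function $\calV\ge1$, constants $\lambda,\gamma\in(0,1)$, $b>0$, $R>2b/(1-\lambda)$, and $\nu\in\calP(\calX)$ such that, for all $x,u,\mu$,
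\[
P_\mu\calV(x,u)\le\lambda\calV(x)+b,\qquad P(\cdot|x,u,\mu)\ge\gamma\,\nu\quad\text{if }\calV(x)\le R .
\]
\item[{\bf (A3)}] $P(dy|x,u,\mu)=p(y|x,u,\mu)\,\iota(dy)$ for a positive Borel function $p$ and some $\iota\in\calP(\calX)$. There is $K\ge2$ such that
\[
\int\frac{p(y|x,u',\mu)^2}{p(y|x,u,\mu)}\,\iota(dy)\le K\qquad\text{for all }x,u,u',\mu .
\]
\end{itemize}
Condition (A2) is a drift and minorization condition of the kind used in \cite{Biswas}. It concerns a single player, and does not require the interaction to be weak. Condition (A3) says that one transition reveals only a bounded amount of information about the action.

\begin{example}
If $\calX$ is finite, $r$ and $P$ are continuous and all transition probabilities are positive, then (A1)--(A3) hold with $\calV\equiv1$, after an affine change of $r$.
\end{example}

\begin{example}
Let $\calX=\R^d$, and let $P(\cdot|x,u,\mu)$ be Gaussian with identity covariance and mean $Ax+f(x,u,\mu)$, where $\norm{A}<1$. Suppose that $f$ and $r$ are bounded, continuous and uniformly Lipschitz in $x$. Then (A1)--(A3) hold with $\calV(x)=1+\abs{x}^2$, again after an affine change of $r$.
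\end{example}

Put $\norm{\varphi}_\calV=\sup\abs{\varphi}/\calV$. The next lemma describes a discounting agent who observes a random environment but cannot affect it. Its proof is deferred to Section~\ref{S-proof}.

\begin{lemma}\label{L-Bellman}
There are a constant $\kappa_0$ and a convex set $\calH\subset\calC(\calX)$, compact for $\norm{\cdot}_\calV$, with the following properties.
\begin{enumerate}
\item[(i)] The map $(x,u,\mu,\varphi)\mapsto P_\mu\varphi(x,u)$ is continuous on $\calX\times\Act\times\calP(\calX)\times\calH$.
\item[(ii)] Let $\alpha\in(0,1)$. Let $H_t$ be the history up to date $t\ge0$ of a process with values in a Polish space, and let $\mu_t\in\calP(\calX)$ be a Borel function of $H_t$. Then there are Borel functions $V_t,W_t\in\calH$ and $\varrho_t\in[-\kappa_0,\kappa_0]$ of $H_t$ such that $W_t(x)=\Exp[V_{t+1}(x)|H_t]$ for every $x$, and
\begin{equation}\label{regret}
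\Delta_t(x,u)\df r(x,u,\mu_t)+\alpha P_{\mu_t}W_t(x,u)-V_t(x)-\varrho_t\;\ge\;0 .
\end{equation}
Moreover, $\Delta_t(x,a_t(x))=0$ for a Borel function $a_t(x)$ of $(H_t,x)$.
\end{enumerate}
\end{lemma}

We call $\Delta_t$ the \emph{regret}. It is essential that $\calH$ and $\kappa_0$ depend neither on $\alpha$ nor on the process.

\section{\bf Mean Field Games}\label{S-MFG}

The limiting environment may be random and may vary in time, so we need a weak notion of solution. The following is a stationary version of the notions in \cite{BB,Lacker}. The state marginal of $\pi_t\in\calP(\calX\times\Act)$ is always denoted by $\mu_t$.

\begin{definition}\label{D-weak}
A \emph{weak MFG solution} is a stationary sequence $(\pi_t,V_t,W_t,\varrho_t)_{t\in\ZZ}$ in $\calP(\calX\times\Act)\times\calC(\calX)^2\times\R$, with natural filtration $(\calG_t)$, such that $\norm{V_t}_\calV$, $\norm{W_t}_\calV$ and $\abs{\varrho_t}$ are bounded by a constant, $\Exp\mu_0(\calV)<\infty$, and almost surely:
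\begin{enumerate}
\item[(a)] $W_t(x)=\Exp[V_{t+1}(x)|\calG_t]$ and
\begin{equation}\label{HJB}
V_t(x)+\varrho_t=\min_{u\in\Act}\big\{r(x,u,\mu_t)+P_{\mu_t}W_t(x,u)\big\},\qquad x\in\calX;
\end{equation}
\item[(b)] for $\pi_t$-almost every $(x,u)$, the action $u$ attains the minimum in \eqref{HJB};
\item[(c)] $\mu_{t+1}=\pi_tP_{\mu_t}$.
\end{enumerate}
Its \emph{value} is $\Exp\varrho_0$.
\end{definition}

For a deterministic sequence these conditions are the ergodic Bellman equation and the invariance equation that define a MFG solution in \cite{Biswas}.

A \emph{response} to the environment $(\mu_t)$ is an adapted sequence $(\rho_t)_{t\ge0}$ in $\calP(\calX\times\Act)$ whose state marginals $\eta_t$ satisfy $\eta_{t+1}=\rho_tP_{\mu_t}$ and $\Exp\eta_0(\calV)<\infty$. It describes the conditional law of the state and action of an agent, given the environment. A \emph{MFG solution} is a deterministic $\pi$, with $\mu=\pi P_\mu$ and $\mu(\calV)<\infty$, such that
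\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\rho_t(r_\mu)\ge\pi(r_\mu)
\]
for every deterministic response to the constant environment $\mu$. Its value is $\pi(r_\mu)$.

\begin{lemma}\label{L-verif}
For a weak MFG solution and a response $(\rho_t)$, put $G_t=\Exp\eta_t(V_t)$. Then
\begin{equation}\label{verif}
\Exp\rho_t(r_{\mu_t})\ge\Exp\varrho_0+G_t-G_{t+1},\qquad \abs{G_t}\le\kappa\Exp\eta_0(\calV),
\end{equation}
where $\kappa$ does not depend on the response. Also $\Exp\pi_0(r_{\mu_0})=\Exp\varrho_0$. Thus $(\pi_t)$ is an optimal response for the ergodic cost. If $\mu_0$ is deterministic, then $\Exp\pi_0$ is a MFG solution with the same value.
\end{lemma}

\begin{proof}
Integrate $r_{\mu_t}\ge\varrho_t+V_t-P_{\mu_t}W_t$ against $\rho_t$. Since $\eta_{t+1}$ is $\calG_t$-measurable, $\Exp\eta_{t+1}(W_t)=G_{t+1}$, and the first inequality follows. The second follows from the drift condition. For $\rho_t=\pi_t$ there is equality by (b), and $G_t$ is constant by stationarity. If $\mu_0$ is deterministic, then $\mu_t\equiv\mu_0$, and we take expectations in (c).
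\end{proof}

Weak solutions reduce to ordinary ones under the Lasry--Lions condition \cite{LL}:
\begin{itemize}
\item[{\bf (M)}] $P$ does not depend on $\mu$, and $r(x,u,\mu)=r_0(x,u)+F(x,\mu)$ with $r_0,F$ bounded and continuous, and $(\mu-\mu')\big(F(\cdot,\mu)-F(\cdot,\mu')\big)>0$ for $\mu\ne\mu'$.
\end{itemize}

\begin{lemma}\label{L-mono}
Under (M), all weak MFG solutions and all MFG solutions have the same deterministic state marginal $\mu^*$ and the same value $\varrho^*$.
\end{lemma}

\begin{proof}
Take independent copies $\pi,\pi'$ of two solutions, of either kind. Since $P$ does not depend on $\mu$, the constant sequence $\Exp\pi_0'$ is a response to $(\mu_t)$. Hence $\Exp\pi_0(r_{\mu_0})\le\Exp\pi'_0(r_{\mu_0})$. Exchanging the roles and adding, we get
\[
\Exp\,(\mu_0-\mu_0')\big(F(\cdot,\mu_0)-F(\cdot,\mu_0')\big)\le0 .
\]
So $\mu_0=\mu_0'$ almost surely, and by independence both are deterministic. The two inequalities then show that the values agree.
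\end{proof}

\section{\bf N-person Games and Nash Equilibria}\label{S-Nash}

Fix $\eps_N\in(0,\frac12]$ and $T_N>1$, and put $\alpha_N=1-1/T_N$. Player $i$ privately knows $\xi_i=(\vartheta_i,\zeta_i)$. Her type $\vartheta_i$ equals $1$ (impatient) with probability $\eps_N$, and $0$ (patient) otherwise. The variable $\zeta_i$ is uniform on $[0,1]$ and serves for randomization. All these variables are independent.

The public history is $H_t=(X_0,S_0,\dots,X_t,S_t)$. Here $X_t=(X^1_t,\dots,X^N_t)$ is the vector of states, and $S_t$ is a public signal in a Polish space, which may be trivial. The law of $H_0$ is arbitrary, except that $H_0$ is independent of $(\xi_i)$ and $\Exp\calV(X^i_0)\le v_*$, for a fixed constant $v_*\ge b/(1-\lambda)$.

A \emph{plan} for player $i$ gives her action $U^i_t$ as a Borel function of $(\zeta_i,H_t)$, for each $t$. A \emph{profile} assigns a plan to each type of each player. Put
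\[
\mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\qquad \pi^N_t=\frac1N\sum_{i=1}^N\delta_{(X^i_t,U^i_t)} .
\]
Given $(\xi_i)$ and $H_t$, the states $X^i_{t+1}$ are independent with laws $P(\cdot|X^i_t,U^i_t,\mu^N_t)$. Then $S_{t+1}$ is drawn from a kernel depending only on $(H_t,X_{t+1})$. By (A2),
\begin{equation}\label{moment}
\Exp\big[\calV(X^i_t)\,\big|\,\vartheta_i\big]\le v_*\qquad\text{for every profile and all } i,t.
\end{equation}

A \emph{mean} is a positive linear functional $\sM$ on bounded sequences $(z_t)_{t\ge0}$ with $\sM(1)=1$. Set
\[
\chi(\sM)=\sup\big\{\abs{\sM(z_{t+1}-z_t)}\;:\;\sup\nolimits_t\abs{z_t}\le1\big\}.
\]
We call $\sM$ \emph{ergodic} if $\sM(z_t)$ always lies between the lower and upper limits of $\frac1T\sum_{t<T}z_t$. Such means exist by the Hahn--Banach theorem, and have $\chi=0$. The average over the first $T$ dates, and the normalized discounted sum with factor $1-1/T$, both have $\chi\le 2/T$. The patient type evaluates costs by a mean $\sM_N$. The case of main interest is an ergodic mean.

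Given a profile, let $c^i_t(\sigma)$ be the expectation of $r(X^i_t,U^i_t,\mu^N_t)$ when player $i$ uses the plan $\sigma$ and the others follow the profile. This does not depend on her type.

\begin{definition}\label{D-Nash}
A profile $(\sigma^{i,0},\sigma^{i,1})_{i\le N}$ is a \emph{$\delta$-equilibrium} if for every player $i$:
\begin{enumerate}
\item[(i)] $J^N_i\df\sM_N\big(c^i_t(\sigma^{i,0})\big)\le\sM_N\big(c^i_t(\sigma)\big)+\delta$ for every plan $\sigma$;
\item[(ii)] for every date $t$ and every plan $\sigma$ that agrees with $\sigma^{i,1}$ before $t$,
\[
(1-\alpha_N)\sum_{s\ge t}\alpha_N^{s-t}\big(c^i_s(\sigma^{i,1})-c^i_s(\sigma)\big)\le\delta .
\]
\end{enumerate}
\end{definition}

\begin{remark}
For $\delta=0$, condition (ii) follows from its case $t=0$, so this is the usual Bayesian Nash equilibrium. No refinement off the equilibrium path is imposed. Exact equilibria exist if $\calX$ and $\Act$ are finite, there is no signal and $\sM_N$ is a discounted sum, by the truncation argument of \cite{FL}. Theorem~\ref{T-converse} constructs approximate equilibria from weak solutions, for ergodic means as well, when $P$ does not depend on $\mu$. We do not address existence in other cases.
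\end{remark}

\begin{lemma}\label{L-indep}
Under any profile, the pairs $(\xi_i,X^i_{t+1})$, $1\le i\le N$, are conditionally independent given $H_t$.
\end{lemma}

\begin{proof}
Consider the reference law under which all states after date $0$ are drawn independently from $\iota$, the other rules being unchanged. Under it, these $N$ pairs and $H_t$ are independent. The true law of $((\xi_i),H_t,X_{t+1})$ has density
\[
\prod_{i=1}^N\;\prod_{s\le t}p(X^i_{s+1}|X^i_s,U^i_s,\mu^N_s).
\]
For fixed $H_t$, the $i$-th factor depends only on $(\xi_i,X^i_{t+1})$.
\end{proof}

We now decompose the cost of a group of players. Fix a profile, write $\alpha=\alpha_N$, and apply Lemma~\ref{L-Bellman} to its public history with $\mu_t=\mu^N_t$. Choose a non-empty set $I$ of players and a type, which has probability $q$. Let $\theta_i$ be the indicator that player $i$ has this type, and let $n=q\abs{I}$. We consider two systems of actions $\hat U^i_s$ and weights $Z^i_s$.
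\begin{itemize}
\item[--] In the \emph{actual} system, $\hat U^i_s=U^i_s$ and $Z^i_s=1$.
\item[--] In the system \emph{switched at date $t$}, defined for $s\ge t$, we put $\hat U^i_s=a_s(X^i_s)$ and
\[
Z^i_t=1,\qquad Z^i_{s+1}=Z^i_s\,\frac{p(X^i_{s+1}|X^i_s,\hat U^i_s,\mu^N_s)}{p(X^i_{s+1}|X^i_s,U^i_s,\mu^N_s)} .
\]
\end{itemize}
In the second system, $Z^i_s$ is the density of the law of $((\xi_j),H_s)$ when player $i$ alone switches to the controls $a_s$ from date $t$ on. The reactions of the others are included in this law. For either system define
\begin{gather*}
c_s=\frac1n\sum_{i\in I}\Exp\big[\theta_iZ^i_s\,r(X^i_s,\hat U^i_s,\mu^N_s)\big],\qquad
g_s=\frac1n\sum_{i\in I}\Exp\big[\theta_iZ^i_s\,V_s(X^i_s)\big],\\
d_s=\frac1n\sum_{i\in I}\Exp\big[\theta_iZ^i_s\,\Delta_s(X^i_s,\hat U^i_s)\big].
\end{gather*}
Thus $c_s$ is the average over $i\in I$ of $c^i_s(\sigma)$, where $\sigma$ is the plan of the chosen type or its switched version. By \eqref{moment}, $\abs{g_s}\le\kappa$ and $0\le d_s\le\kappa$. In a switched system $d_s=0$.

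\begin{lemma}\label{L-key}
There is a non-increasing function $\mathsf e$, depending only on the model and on $v_*$, with $\mathsf e(n)\to0$ as $n\to\infty$, such that
\begin{equation}\label{key}
\big|c_s-(\Exp\varrho_s+d_s+g_s-\alpha g_{s+1})\big|\le\mathsf e(nK^{-L}).
\end{equation}
For the actual system this holds for all $s$, with $L=0$. For the system switched at date $t$ it holds for $L\ge1$ and $t\le s<t+L$.
\end{lemma}

\begin{proof}
By (A3), $\Exp[\theta_i(Z^i_s)^2]$ and $\Exp[\theta_i(Z^i_{s+1})^2]$ are at most $qK^L$. Given $(\xi_j)$ and $H_s$, the ratios $Z^i_{s+1}/Z^i_s$ are independent with mean one. Hence $\Exp[\theta_iZ^i_s]=q$, and $\Exp[\theta_iZ^i_s\theta_jZ^j_s]=q^2$ for $i\ne j$. So $\frac1n\sum_{I}\theta_iZ^i_s$ has mean one and variance at most $K^L/n$, and therefore
\begin{equation}\label{mass}
\Big|\frac1n\sum_{i\in I}\Exp[\theta_iZ^i_s\varrho_s]-\Exp\varrho_s\Big|\le\kappa_0\,(K^L/n)^{1/2}.
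\end{equation}
Introduce the random measures
\[
m=\frac1n\sum_{i\in I}\theta_iZ^i_{s+1}\,\delta_{X^i_{s+1}},\qquad \bar m=\Exp[m\,|\,H_s].
\]
Then $g_{s+1}=\Exp m(V_{s+1})$, and $\Exp m(\calV)=\Exp\bar m(\calV)\le v_*$. Since $W_s$ and $\bar m$ are functions of $H_s$,
\[
\frac1n\sum_{i\in I}\Exp\big[\theta_iZ^i_s\,P_{\mu^N_s}W_s(X^i_s,\hat U^i_s)\big]
=\Exp m(W_s)=\Exp\bar m(W_s)=\Exp\bar m(V_{s+1}).
\]
In view of \eqref{regret} and \eqref{mass}, it remains to bound $\Exp(m-\bar m)(V_{s+1})$.

The function $V_{s+1}$ may depend on all the new states, but it lies in $\calH$. Given $\beta>0$, choose finitely many bounded Borel functions $\varphi_k$ such that each $\varphi\in\calH$ satisfies $\abs{\varphi-\varphi_k}\le\beta\calV$ for some $k$. This is possible because $\calH$ is compact and its elements are $O(\sqrt\calV)$; see \eqref{defH}. The $i$-th term of $m(\varphi_k)$ is a function of $(\xi_i,X^i_{s+1},H_s)$. By Lemma~\ref{L-indep}, these terms are independent given $H_s$. Hence
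\[
\Exp\abs{(m-\bar m)(V_{s+1})}\le2\beta v_*+\sum_k\norm{\varphi_k}_\infty\,(K^L/n)^{1/2}.
\]
Adding \eqref{mass} and taking the infimum over $\beta$ defines $\mathsf e$.
\end{proof}

\section{\bf Convergence of Nash equilibria}\label{S-conv}

Given a profile, put $\pi^N_t=\pi^N_0$ for $t<0$. We define the law $\Lambda_N$ of the empirical flow seen from a typical date by
\begin{equation}\label{Lambda}
\Lambda_N(f)=\sM_N\Big(\Exp f\big((\pi^N_{t+k})_{k\in\ZZ}\big)\Big),\qquad f\in\calC_b\big(\calP(\calX\times\Act)^\ZZ\big),
\end{equation}
where $\sM_N$ acts on $t$. The sets $\{\pi:\pi(\calV)\le c\}$ are compact. By \eqref{moment}, the laws averaged in \eqref{Lambda} therefore lie in one convex compact set of probability measures, for all $N$ and $t$. Every mean is a weak* limit of finite convex combinations of evaluations. So $\Lambda_N$ is a probability measure in the same set.

The following is our main result.

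\begin{theorem}\label{T-main}
Let (A1)--(A3) hold, and suppose that
\begin{equation}\label{window}
T_N\to\infty,\qquad \frac{T_N}{\log(2+N\eps_N)}\to0,\qquad \sup_N\,T_N\,\chi(\sM_N)<\infty .
\end{equation}
(The last condition is automatic for ergodic means.) For each $N$ take a $\delta_N$-equilibrium, where $\delta_N\to0$. Then:
\begin{enumerate}
\item[(i)] the family $\{\Lambda_N\}$ is relatively compact;
\item[(ii)] every subsequential limit is the law of $(\pi_t)_{t\in\ZZ}$ for some weak MFG solution;
\item[(iii)] along that subsequence, $\frac1N\sum_{i=1}^N\abs{J^N_i-\varrho}\to0$, where $\varrho$ is the value of this solution.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C-mono}
If in addition (M) holds, then there is a MFG solution, and with $\mu^*,\varrho^*$ as in Lemma~\ref{L-mono},
\[
\sM_N\big(\Exp\mathrm d(\mu^N_t,\mu^*)\big)\to0,\qquad \frac1N\sum_{i=1}^N\abs{J^N_i-\varrho^*}\to0 .
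\]
\end{corollary}

The corollary is immediate from the theorem and Lemmas~\ref{L-verif} and~\ref{L-mono}.

\begin{proof}[Proof of Theorem~\ref{T-main}]
Part (i) was shown above. Write $\alpha=\alpha_N$, $\sM=\sM_N$ and $\chi=\chi(\sM_N)$. By \eqref{window}, $N\eps_N\to\infty$ and $\chi\to0$. In the first two steps, $I$ is any set of at least $N/2$ players, and all $o(1)$ terms are uniform in $I$. Superscripts $0$ and $1$ on $c,g,d$ indicate the type in the actual system.

\smallskip
\noindent\emph{Step 1: the impatient players have small regret.} Take $n=\eps_N\abs{I}$ and
\[
L=\Big\lfloor\frac{\log n}{2\log K}\Big\rfloor .
\]
Then $nK^{-L}\ge\sqrt n$, and $\alpha^L\le e^{-L/T_N}\to0$ by \eqref{window}. Fix a date $t$, and let $c',g'$ belong to the impatient system switched at $t$. Average Definition~\ref{D-Nash}(ii) over $I$. As costs lie in $[0,1]$, this gives
\[
(1-\alpha)\sum_{s=t}^{t+L-1}\alpha^{s-t}(c^1_s-c'_s)\le\delta_N+\alpha^L .
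\]
The term $\Exp\varrho_s$ in \eqref{key} is the same for both systems. So, for $t\le s<t+L$,
\[
c^1_s-c'_s\ge d^1_s+(g^1_s-g'_s)-\alpha(g^1_{s+1}-g'_{s+1})-2\mathsf e(\sqrt n).
\]
The terms in $g$ telescope, and $g^1_t=g'_t$. Since $g^1,g',d^1$ are bounded, we obtain
\begin{equation}\label{step1}
\hat d_t\df(1-\alpha)\sum_{s\ge t}\alpha^{s-t}d^1_s\le\delta_N+\kappa\alpha^L+2\mathsf e(\sqrt n)
\end{equation}
for every $t$. Now $d^1_t=\hat d_t+(T_N-1)(\hat d_t-\hat d_{t+1})$. Hence
\[
0\le\sM(d^1_t)\le(1+T_N\chi)\sup_t\hat d_t=o(1).
\]

\smallskip
\noindent\emph{Step 2: the patient players have small regret.} For either type $j$ we have $\abs{\sM(g^j_t-\alpha g^j_{t+1})}\le\kappa(\chi+1/T_N)$. Applying $\sM$ to \eqref{key} gives
\begin{equation}\label{decomp}
\sM(c^j_t)=\sM(\Exp\varrho_t)+\sM(d^j_t)+o(1),\qquad j=0,1 .
\end{equation}
A patient player may use the plan of her impatient type. Taking $\sigma=\sigma^{i,1}$ in Definition~\ref{D-Nash}(i) and averaging over $I$, we get
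\begin{equation}\label{imitate}
\sM(c^0_t)\le\sM(c^1_t)+\delta_N .
\end{equation}
By \eqref{decomp} and Step~1, $\sM(d^0_t)\le o(1)$. As $d^0_t\ge0$, it follows that
\begin{equation}\label{step2}
\sM(d^0_t)=o(1),\qquad \frac1{\abs I}\sum_{i\in I}J^N_i=\sM(\Exp\varrho_t)+o(1).
\end{equation}
Let $\bar J$ be the average of all the $J^N_i$. Take for $I$ the larger of $\{i:J^N_i\ge\bar J\}$ and its complement. Then $\sum_i\abs{J^N_i-\bar J}=2\abs{\sum_{I}(J^N_i-\bar J)}$. We use \eqref{step2} for this set and for the set of all players. For the latter set we also have $\Exp\pi^N_t(\Delta_t)=(1-\eps_N)d^0_t+\eps_Nd^1_t$. We conclude that
\begin{equation}\label{step2b}
\frac1N\sum_{i=1}^N\big|J^N_i-\sM(\Exp\varrho_t)\big|\to0,\qquad \sM\big(\Exp\pi^N_t(\Delta_t)\big)\to0 .
\end{equation}

\smallskip
\noindent\emph{Step 3: passage to the limit.} Put $\bar\pi^N_t=\Exp[\pi^N_t|H_t]$. Define $\hat\Lambda_N$ as in \eqref{Lambda} for the sequence $(\pi^N_t,\bar\pi^N_t,V_t,W_t,\varrho_t)$, which takes values in $\calP(\calX\times\Act)^2\times\calH^2\times[-\kappa_0,\kappa_0]$. These laws are again relatively compact. Given a subsequence along which $\Lambda_N$ converges, pass to a further subsequence along which $\hat\Lambda_N$ converges. The limit is stationary because $\chi\to0$. So it suffices to check Definition~\ref{D-weak} at date $0$. By \eqref{moment} and lower semicontinuity, $\Exp\mu_0(\calV)\le v_*$ in the limit.

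Let $f\in\calC_b(\calX\times\Act)$ and $\varphi\in\calC_b(\calX)$. Lemma~\ref{L-indep} and the conditional independence of the transitions give, for every $t\ge0$,
\[
\Exp\abs{\pi^N_t(f)-\bar\pi^N_t(f)}\le\frac{\norm f_\infty}{\sqrt N},\qquad
\Exp\abs{\mu^N_{t+1}(\varphi)-\pi^N_t(P_{\mu^N_t}\varphi)}\le\frac{\norm\varphi_\infty}{\sqrt N}.
\]
The quantities inside the expectations are bounded continuous functions of the sequence. Using countably many $f$ and $\varphi$, we see that in the limit $\bar\pi_t=\pi_t$ and (c) holds.

Let $\psi$ be a bounded continuous function of finitely many of the variables $(\bar\pi^N_s,V_s,W_s,\varrho_s)$, $s\le t$. It is a function of $H_t$, so $\Exp[\psi\,(V_{t+1}(x)-W_t(x))]=0$. This identity passes to the limit. Since $\bar\pi=\pi$ there, we obtain $W_0(x)=\Exp[V_1(x)|\calG_0]$.

Finally, let $\Delta^\circ_t$ be the expression in \eqref{regret} with $\alpha$ replaced by $1$. By Lemma~\ref{L-Bellman}(i), it is jointly continuous in $(x,u,\mu_t,V_t,W_t,\varrho_t)$. In the $N$-person game, $\abs{\Delta^\circ_t-\Delta_t}\le\kappa\calV/T_N$. Hence $\abs{\min_u\Delta^\circ_t(x,u)}\le\kappa\calV(x)/T_N$. This gives \eqref{HJB} in the limit, first on a countable dense set of $x$ and then everywhere. Also, $\pi_0(\abs{\Delta^\circ_0}\wedge1)$ is a bounded continuous function of the sequence. Its integral under $\hat\Lambda_N$ tends to $0$, by \eqref{moment} and \eqref{step2b}. This gives (b), and proves (ii).

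Along the further subsequence, $\sM(\Exp\varrho_t)$ tends to the value of the limit. By Lemma~\ref{L-verif} this value is $\Exp\pi_0(r_{\mu_0})$, which depends only on $\lim\Lambda_N$. So (iii) follows from \eqref{step2b}.
\end{proof}

\begin{remark}[The $\limsup$ cost]\label{R-limsup}
Optimality of the patient type was used only to obtain \eqref{imitate}. Suppose that this type instead minimizes $\limsup_T\frac1T\sum_{t<T}c^i_t$, as in \cite{Biswas}, up to $\delta_N$. If the averages of $c^i_t(\sigma^{i,1})$ converge for every $i$, then \eqref{imitate} holds for every ergodic mean, and so does the theorem. If they need not converge but do not depend on $i$, the same is true for an ergodic mean that attains their upper limit. See \cite{TZ} for the pathologies that a $\limsup$ cost allows in general.
\end{remark}

The next result shows that for independent dynamics the class of weak solutions cannot be reduced.

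\begin{theorem}\label{T-converse}
Let (A1)--(A3) hold, with $P$ independent of $\mu$. Suppose that $T_N\to\infty$ and $\chi(\sM_N)\to0$. For every weak MFG solution there are public signals, initial laws and $\delta_N$-equilibria, with $\delta_N\to0$, such that $\Lambda_N$ converges to the law of $(\pi_t)_{t\in\ZZ}$.
\end{theorem}

\begin{proof}
Let $S_t$ be the past of the solution up to date $t$. Given $S_0$, draw the initial states independently from $\mu_0$. This is allowed, since stationarity and (A2) give $\Exp\mu_0(\calV)\le b/(1-\lambda)$. Disintegrate $\pi_t(dx,du)=\mu_t(dx)v_t(du|x)$, and let both types of player $i$ draw $U^i_t$ from $v_t(\cdot|X^i_t)$.

Given the whole solution, the pairs $(X^i_t,U^i_t)$ are independent with law $\pi_t$. So $\Exp\mathrm d(\pi^N_t,\pi_t)$ does not depend on $t\ge0$, and tends to $0$. Every limit of $\Lambda_N$ is stationary and agrees with the law of $(\pi_t)$ on non-negative dates. This proves the convergence.

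Let player $i$ use any plan $\sigma$. The others are unaffected, so only one atom of $\mu^N_t$ changes. By \eqref{moment}, the laws of $(X^i_t,U^i_t,\mu_t)$ are tight, uniformly in $N$, $t$ and $\sigma$. As $r$ is bounded and continuous, replacing $\mu^N_t$ by $\mu_t$ changes $c^i_t(\sigma)$ by $o(1)$, uniformly in $t$ and $\sigma$. The pair $(X^i_t,U^i_t)$ is a function of $S_t$ and of noise independent of the solution. Hence its conditional laws given the solution form a response. Lemma~\ref{L-verif} gives
\[
c^i_t(\sigma)\ge\Exp\varrho_0+G_t-G_{t+1}-o(1),\qquad\abs{G_t}\le\kappa,
\]
whereas the prescribed plan costs $\Exp\varrho_0+o(1)$ at every date. Thus a deviation gains at most $\kappa\chi(\sM_N)+o(1)$ for the patient type. For the impatient type it gains at most $2\kappa/T_N+o(1)$, from any date.
\end{proof}

\section{\bf Sharpness of the conditions on the horizon}\label{S-sharp}

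The counterexamples use review strategies in the manner of Radner \cite{Radner} and of \cite{CR}. When $T_N$ is large, a preliminary phase identifies the impatient players, so that only they have to be reviewed frequently. This is why $\log(N\eps_N)$ appears instead of $\log N$.

\begin{theorem}\label{T-sharp}
Let the means $\sM_N$ be ergodic. Suppose that either
\[
\text{\rm(a)}\quad \frac{T_N}{\log(2+N\eps_N)}\to\infty,\qquad\text{or}\qquad\text{\rm(b)}\quad\sup_NT_N<\infty .
\]
Then there is a game with two states and two actions, satisfying (A1)--(A3) and (M), for which $\mu^*(\{1\})=\frac14$, and which has $\delta_N$-equilibria without public signal such that $\delta_N\to0$ and
\[
\sM_N\big(\Exp\abs{\mu^N_t(\{1\})-\tfrac34}\big)\to0 .
\]
\end{theorem}

\begin{proof}
Let $\calX=\Act=\{0,1\}$ and $P(\{1\}|x,u)=q_u\df\frac14+\frac u2$. Let
\[
r(x,u,\mu)=u+k(2x-u)+(x-16)\,m,\qquad m=\mu(\{1\}),
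\]
with $k=0$ in case (a) and $k=2\sup_NT_N$ in case (b). An affine change brings $r$ into $[0,1]$, and the expression in (M) is a positive multiple of $(m-m')^2$. Take the initial states independent with mean $\frac34$.

It is convenient to charge to date $t$ the terms involving the states at date $t+1$. This does not alter ergodic costs, and alters normalized discounted costs by $O(1/T_N)$. After dropping the constant $k/2$, the expected cost of action $u$ becomes
\[
c(u,\bar q)+O(1/N),\qquad c(u,\bar q)\df u+(q_u-16)\,\bar q,
\]
where $\bar q$ is the average of $q_{U^j_t}$ over the other players. Since $c$ increases in $u$, the MFG solution uses $u=0$, and $\mu^*(\{1\})=\frac14$. With $c_*=c(1,\frac34)=-\frac{167}{16}$, we have
\begin{equation}\label{stage}
c(u,\tfrac34)=c_*-\tfrac{11}8(1-u),\qquad c(u,\bar q)\ge-8\ge c_*+\tfrac{11}8\quad\text{if }\bar q\le\tfrac12 .
\end{equation}

\smallskip
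\noindent\emph{The review scheme.} It starts at a date $t_1$, and uses a tolerance $\tau=\tau_N\to0$ and lengths $\ell_i$ determined by $H_{t_1}$. For player $i$, cut the dates from $t_1$ on into blocks of length $\ell_i$. Define public instructions $A_t\in\{0,1\}$ recursively. Player $i$ \emph{fails} her block $B$ if
\[
\sum_{t\in B}A_t\big(\tfrac34-X^i_{t+1}\big)>\tau\ell_i .
\]
Put $A_t=0$ if some player failed the block preceding her current one, and $A_t=1$ otherwise. Patient players play $A_t$. Impatient players play $A_t$ in case (a), and always play $1$ in case (b).

If everyone conforms, the Azuma--Hoeffding inequality gives, for every $i$ and $t\ge t_1$,
\begin{equation}\label{alarm}
\Prob(A_t=0\,|\,\vartheta_i)\le\Exp\Big[\sum_{j=1}^Ne^{-\tau^2\ell_j/2}\,\Big|\,\vartheta_i\Big].
\end{equation}
We shall choose the parameters so that all lengths tend to infinity and the right side is $o(1)$. Then conforming costs $c_*+o(1)$ at each date $t\ge t_1$, and $\mu^N_t(\{1\})$ behaves as claimed.

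Let player $i$ use an arbitrary plan. The fraction of impatient players exceeds $\frac12$ by $O(N^{-1/2})$ in expectation. So by \eqref{stage}, her expected cost at a date $t\ge t_1$ is at least
\begin{equation}\label{lower}
c_*+\tfrac{11}8\Exp\big[(1-A_t)-A_t(1-U^i_t)\big]-o(1).
\end{equation}
For each of her blocks $B$,
\[
\sum_{t\in B}A_t(1-U^i_t)=2\sum_{t\in B}A_t\big(\tfrac34-X^i_{t+1}\big)+2\sum_{t\in B}A_t\big(X^i_{t+1}-q_{U^i_t}\big).
\]
The last term is a sum of martingale differences, with second moment at most $\ell_i$. If she does not fail $B$, the first term on the right is at most $2\tau\ell_i$. If she fails, the left side is at most $\ell_i$, and $A_t=0$ throughout her next block $B'$. Thus, conditionally on $H_{t_1}$,
\begin{equation}\label{block}
\Exp\sum_{t\in B}A_t(1-U^i_t)\le\big(2\tau+\ell_i^{-1/2}\big)\ell_i+\Exp\sum_{t\in B'}(1-A_t).
\end{equation}
By \eqref{lower} and \eqref{block}, the lower limit of her average cost is at least $c_*-o(1)$. This proves Definition~\ref{D-Nash}(i). It remains to choose the parameters and to check (ii).

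\smallskip
\noindent\emph{Case (a).} Choose integers $\ell\le\ell'$ and $\tau\to0$ such that
\[
\ell/T_N\to0,\qquad \frac{\tau^2\ell}{\log(2+N\eps_N)}\to\infty,\qquad Ne^{-\tau^2\ell'/2}\to0 .
\]
Before a date $t_0$, patient players play $1$ and impatient players play $0$. From $t_0$ until $t_1=2t_0$ everyone plays $0$. Call a player a \emph{suspect} if the average of her states at dates $1,\dots,t_0$ is below $\frac12$. Take $t_0$ so large that $\alpha_N^{t_0}\to0$ and that, given any types, the suspects are exactly the impatient players with probability at least $1-1/N$. Give suspects the length $\ell$, and the others the length $\ell'$. The right side of \eqref{alarm} is then at most
\[
(N\eps_N+2)e^{-\tau^2\ell/2}+Ne^{-\tau^2\ell'/2}=o(1).
\]

Consider an impatient player who deviates from date $t$ on. Before $t_1$ nobody reacts to her, and action $0$ minimizes $c$. If $t<t_0$, the dates from $t_1$ on have total weight at most $\alpha_N^{t_0}$, so she gains $o(1)$. If $t\ge t_0$, she is a suspect with probability $1-o(1)$. Over two consecutive blocks of length $\ell$ the discount weights vary by a factor $1+o(1)$, and a first incomplete block has weight at most $\ell/T_N$. So \eqref{block} can be summed with these weights, and \eqref{lower} again shows that she gains $o(1)$.

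\smallskip
\noindent\emph{Case (b).} Take $t_1=0$, any positive $\tau\to0$, and $\ell_i=\ell'$ for all $i$, where $Ne^{-\tau^2\ell'/2}\to0$. For the impatient type we return to the original dating of costs. The cost $r$ decreases in $m$, and $\Exp(\mu^N_t(\{1\})-\frac34)^+=O(N^{-1/2})$ under every profile. Hence her expected cost at each date is at least its value with $m$ frozen at $\frac34$, minus $o(1)$. If she conforms, there is equality up to $o(1)$. In the frozen problem, playing $1$ instead of $0$ at some date changes the cost, discounted to that date, by
\[
1-k+\alpha_N\big(k+\tfrac38\big)=1+\tfrac38\alpha_N-\frac k{T_N}<0 .
\]
So always playing $1$ is optimal up to $o(1)$, from every date.
\end{proof}

\section{\bf Proof of Lemma~\ref{L-Bellman}}\label{S-proof}

In place of the split chain of \cite{Biswas} we use the one-step coupling of Hairer and Mattingly \cite{HM}, which is unaffected by changes of the environment. Put $\beta=\gamma/(4b)$ and
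\[
D(x,y)=\Ind_{\{x\ne y\}}\big(1+\beta\calV(x)+\beta\calV(y)\big).
\]

\begin{lemma}\label{L-couple}
There is $\lambda_1<1$ such that, for all $x\ne y$, $u$ and $\mu$, the measures $P(\cdot|x,u,\mu)$ and $P(\cdot|y,u,\mu)$ have a coupling $(X',Y')$ with $\Exp D(X',Y')\le\lambda_1D(x,y)$.
\end{lemma}

\begin{proof}
Let $s=\calV(x)+\calV(y)$. If $s\ge R$, any coupling gives
\[
\frac{\Exp D(X',Y')}{D(x,y)}\le\frac{1+\beta(\lambda s+2b)}{1+\beta s}\le\frac{1+\beta(\lambda R+2b)}{1+\beta R}<1 .
\]
If $s<R$, both measures dominate $\gamma\nu$, so we can make $X'=Y'$ with probability at least $\gamma$. Then
\[
\Exp D(X',Y')\le1-\gamma+\beta(\lambda s+2b)\le\max\{1-\gamma/2,\lambda\}\,D(x,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L-Bellman}]
Fix $x_0\in\calX$. Put $c_0=(1-\sqrt{\lambda_1})^{-1}$ and $\kappa_1=c_0(1+\beta+\beta\calV(x_0))^{1/2}$. Let $\calH$ consist of the functions $\varphi$ such that, for all $x,y$,
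\begin{equation}\label{defH}
\begin{gathered}
\abs{\varphi(x)}\le\kappa_1\sqrt{\calV(x)},\\
\abs{\varphi(x)-\varphi(y)}\le\omega(x,y)+\kappa_1\big(\omega(x,y)\,(\calV(x)+\calV(y)+2b)\big)^{1/2}.
\end{gathered}
\end{equation}
This set is convex, equicontinuous and closed under pointwise limits. On $\{\calV>v\}$ we have $\abs\varphi/\calV\le\kappa_1/\sqrt v$. So the Arzel\`a--Ascoli theorem on the sublevel sets of $\calV$ shows that $\calH$ is compact for $\norm\cdot_\calV$. If $\abs\varphi\le\kappa_1\sqrt\calV$ and $Q,Q'\in\calP(\calX)$ integrate $\calV$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\abs{Q(\varphi)-Q'(\varphi)}\le\kappa_1\big(\norm{Q-Q'}_{TV}\,(Q(\calV)+Q'(\calV))\big)^{1/2}.
\end{equation}
Part (i) follows from \eqref{CS}, (A1) and the bound $\abs{P_\mu\varphi-P_\mu\varphi'}\le\norm{\varphi-\varphi'}_\calV(\calV+b)$.

For (ii), fix regular conditional laws of $H_{t+1}$ given $H_t$, and use them to define all conditional expectations. Consider the equations
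\begin{equation}\label{disc}
\Phi_t(x)=\min_{u\in\Act}\Big\{r(x,u,\mu_t)+\alpha\int\Exp[\Phi_{t+1}(y)|H_t]\,P(dy|x,u,\mu_t)\Big\},\qquad t\ge0,
\end{equation}
for uniformly bounded Borel functions $\Phi_t$ of $(H_t,x)$. By (A1), the expression in braces is continuous in $u$. So the minimum is Borel and has a Borel selector \cite[Theorem~18.19]{AB}. The right side of \eqref{disc} is a contraction in the supremum norm. Hence iteration from $0$ converges to a solution. Let $a_t$ be a selector for this solution.

We claim that
\begin{equation}\label{osc}
\abs{\Phi_t(x)-\Phi_t(y)}\le c_0\sqrt{D(x,y)}.
\end{equation}
It suffices to show that one iteration preserves this bound. Conditional expectation does so. For $x\neq y$, Lemma~\ref{L-couple} and Jensen's inequality then show that the right sides of \eqref{disc} at $x$ and $y$ differ by at most
\[
1+c_0\sqrt{\lambda_1D(x,y)}\le\big(1+c_0\sqrt{\lambda_1}\big)\sqrt{D(x,y)}=c_0\sqrt{D(x,y)} .
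\]
This proves \eqref{osc}. Now set
\begin{gather*}
V_t=\Phi_t-\Phi_t(x_0),\qquad W_t=\Exp[V_{t+1}|H_t],\\
\varrho_t=\Phi_t(x_0)-\alpha\Exp[\Phi_{t+1}(x_0)|H_t].
\end{gather*}
Then \eqref{disc} reads
\begin{equation}\label{rel}
V_t(x)+\varrho_t=\min_{u\in\Act}\big\{r(x,u,\mu_t)+\alpha P_{\mu_t}W_t(x,u)\big\}.
\end{equation}
This gives \eqref{regret}, with equality at $u=a_t(x)$. By \eqref{osc}, $\abs{V_t}$ and $\abs{W_t}$ are at most $\kappa_1\sqrt\calV$. Applying \eqref{CS} in \eqref{rel} shows that $V_t$ satisfies the second bound in \eqref{defH}. Hence $V_t\in\calH$, and $W_t\in\calH$ by averaging. Both are Borel maps into $\calH$, because countably many evaluations generate the Borel sets of this compact space. Finally, \eqref{rel} at $x=x_0$ gives $\abs{\varrho_t}\le\kappa_0\df1+\kappa_1(\calV(x_0)+b)^{1/2}$.
\end{proof}

\end{document}
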